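# Power Grid AC-based State Estimation: A Tight Factor of Two for Small Stealthy Attacks on Generic Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many sensors must an adversary compromise to dictate a chosen part of the AC state estimate, and can it find them efficiently? We study this question for every topology and every observable placement of magnitude, flow and injection sensors. Measurements are noiseless, no sensor is protected, and shunts are omitted. For almost all admittances and states, we give a polynomial-time algorithm that uses at most twice the minimum number of sensors needed to impose every sufficiently small error on a target. The target may be a set of bus voltages, or one flow, injection or phase difference. With fewer sensors than this minimum, attacks of any amplitude reach only a null set of target values. The algorithm is exact when no bus meters both an injection and a flow of the same kind. Unless P = NP, no constant factor below two is achievable, even for one voltage magnitude. The restriction to small errors is necessary: on $n_b$ buses, the cost of faking a voltage sag of fixed depth is NP-hard to approximate within $n_b^{1-\epsilon}$, even near the flat state and on open sets of parameters. The algorithm rests on a counting theorem, in the style of Laman's, for the generic rank of the AC measurement Jacobian.**

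***Index Terms*—State estimation, false data injection attack, security index, observability, approximation algorithms, power system**

## I. Introduction

Grid operators act on the output of state estimation (SE), which infers the bus voltages from redundant measurements. Bad data detection protects this output by testing whether the measurements agree with some physical state. A false data injection attack (FDIA) passes the test by making them agree with the wrong state [2]. The number of sensors that such an attack must modify is a basic measure of security.

Under the AC model, minimizing this number combines quadratic equations with a cardinality constraint, and one may hope that this difficulty protects the grid. Jin, Lavaei and Johansson [1] challenged that hope with a semidefinite program (SDP) that produces sparse attacks on test systems. Their performance bound compares penalized objective values. It does not compare the number of modified sensors with the minimum.

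This paper determines how close to the minimum an efficient adversary can get on generic grids. For small errors, the answer is a factor of exactly two. For errors of a fixed size, not even a factor $n_b^{1-\epsilon}$ is achievable unless P = NP.

### A. Related Work

Most guarantees concern the linear DC model. The security index of a measurement was introduced in [3]. It is NP-hard for unit reactances, and tractable under full measurement [4] or without injection sensors [5]. Kosut et al. [6] combined topological observability [7] with submodular minimization to find the smallest DC attack when no target is prescribed. Theirs is the closest antecedent of our algorithm. Generic reactances are also exploited in [8], for attacks on injections monitored by phasor units.

For the AC model, Hug and Giampapa [9] obtain an upper bound by counting the sensors affected by the attacked buses. Other approaches use linearization [10], convex relaxation [1] or mixed-integer nonlinear programming [11]. The recent study [12] describes the manifold of consistent branch flows. We know of no earlier constant-factor guarantee that covers all AC sensor placements.

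Several of our tools come from other areas. Theorem 1 is an analogue of Laman's theorem [13], and its proof adapts the use of stresses in rigidity theory [14], [15]. Hoffman and McCormick [16] showed that genericity can reduce sparsity problems to counting. Partition problems with two separated terminals are treated in [17]. Reductions from label cover to sparse linear problems go back to [18], and Saxe [19] used reflections to encode binary choices.

### B. Contributions

With $\mathbf v$ the true state and $\mathbf f$ the measurement function, the noiseless attack problem of [1] is

$$\min_{\tilde{\mathbf v}}\ h(\tilde{\mathbf v})\quad\text{s.t.}\quad \|\mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)\|_0\le c. \tag{NC-FDIA}$$

We take $h(\tilde{\mathbf v})=\|\mathbf g(\tilde{\mathbf v})-\mathbf z\|_2^2$, where $\mathbf g$ lists the targeted quantities, and ask for the least budget $c$ that attains the value zero. For almost every grid and almost every $\mathbf z$ near $\mathbf g(\mathbf v)$, this budget is a single integer $\sigma$. For observable, shunt-free grids with no protected sensors, we prove the following results:

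- A counting criterion for the generic rank of the AC Jacobian, with no decoupling approximation and no pairing of real and reactive sensors (Theorem 1).
- A polynomial-time formula $L$ with $L\le\sigma\le2L$, and an attack set that meets the upper bound. The formula is exact if no bus meters both an injection and a flow of the same kind (Theorem 2).
- NP-hardness of approximating $\sigma$ within $2-\epsilon$ (Theorem 3).
- NP-hardness of approximating the budget within $n_b^{1-\epsilon}$ when the error has a fixed size (Theorem 4).

### C. Organization

Sec. II sets up the model. Sec. III states and discusses the results, Sec. IV gives two examples, and Sec. V concludes. The proofs are in the appendices.

### D. Notations

The imaginary unit is $\mathrm i$, a bar denotes conjugation, and $\|\cdot\|_0$ counts nonzero entries. We regard $\mathbb C^n$ as a real vector space, so all ranks and dimensions are real. The differential of $f$ with respect to the state is $df$. A tangent vector $\mathbf u$ is a *rotation* on a set of buses if $u_k=\mathrm i\varphi v_k$ there for a single $\varphi\in\mathbb R$. A set $U$ *splits* a set $X$ if $X$ meets both $U$ and its complement.

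## II. Vulnerability of AC-based State Estimation

### A. Power system modeling

The grid is a connected simple graph $\mathcal G=(\mathcal N,\mathcal L)$ with $n_b\ge2$ buses, line admittances $\mathbf y\in\mathbb C^{\mathcal L}$ and state $\mathbf v\in\mathbb C^{\mathcal N}$. As in the analysis of [1], shunts and transformers are omitted. The power leaving bus $s$ toward a neighbor $t$ is

$$p_{st}+\mathrm iq_{st}=\bar y_{st}\,v_s\,\overline{(v_s-v_t)}. \tag{1}$$

We call $|v_k|^2$, $p_{st}$ and $q_{st}$ the *elementary quantities*. The flows $p_{st}$ and $q_{st}$ are *located* at $s$. The injections at bus $k$ are $p_k=\sum_tp_{kt}$ and $q_k=\sum_tq_{kt}$. The *kind* of a flow or injection is real or reactive.

A placement $\mathcal M$ is any set of magnitude, flow and injection sensors. Their readings form the vector $\mathbf f(\mathbf v)$.

### B. AC-based state estimation

A property holds *generically* if it holds for all $(\mathbf y,\mathbf v)$ outside a proper real algebraic subset. The *rank* of a family of functions is the generic rank of their differentials. A *circuit* is a minimal dependent family. Measurements are invariant under a common phase shift, so a family that involves $n$ buses has rank at most $2n-1$.

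**Assumption 1.** *The placement is observable, that is, $\mathcal M$ has rank $2n_b-1$. Readings are noiseless. The adversary knows $(\mathbf y,\mathbf v)$ and may modify any sensor.*

### C. FDIA framework

An attack is *stealthy* if it has the form $\mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)$ for some spurious state $\tilde{\mathbf v}$.

**Definition 1** (Target). *A target is a map $\mathbf g$ with $n_g$ real entries, of one of two types.*

- *A voltage target lists $|v_k|^2$ for all $k$ in a nonempty set $\mathcal T\subseteq\mathcal N$. It may also list the phases of some or all buses of $\mathcal T$, relative to a reference bus outside $\mathcal T$.*
- *A scalar target is one flow, one injection, or the phase difference of two buses. The set of buses that it involves is denoted by $N(\mathbf g)$.*

The attackable region of [1] is defined through the SDP. We use a version that depends only on the budget:

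$$\mathcal A_c=\{\mathbf g(\tilde{\mathbf v}):\ \|\mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)\|_0\le c\}\subseteq\mathbb R^{n_g}.$$

Here $\tilde{\mathbf v}$ ranges over all states at which $\mathbf g$ is defined, however far from $\mathbf v$.

**Definition 2** (Security index). *A set $A\subseteq\mathcal M$ frees $\mathbf g$ if $dg_1,\dots,dg_{n_g}$ are generically independent modulo the span of $\{df_i:i\notin A\}$. The index $\sigma$ is the least size of such a set.*

The index depends only on $(\mathcal G,\mathcal M,\mathbf g)$. It is an exact threshold for the nonlinear problem.

**Lemma 1.** *For almost every $\mathbf y$ and almost every $\mathbf v$:*

1. *If $A$ frees $\mathbf g$, then every value in a neighborhood of $\mathbf g(\mathbf v)$ is attained by a stealthy attack supported in $A$.*
2. *If $c<\sigma$, then $\mathcal A_c$ has Lebesgue measure zero.*

*Proof.* See Appendix A. □

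## III. Approximability of the FDIA Problem

### A. Generic rank of the AC Jacobian

A *block* is either a magnitude $|v_k|^2$ or a nonempty sum of distinct flows of one kind located at one bus. Blocks are *disjoint* if no elementary quantity occurs in two of them. For a family $C$ of blocks, $N(C)$ is the set of buses involved, including both ends of every flow.

**Theorem 1.** *A family of disjoint blocks is independent if and only if every nonempty subfamily $C$ satisfies*

$$|C|\le2|N(C)|-1. \tag{2}$$

*In particular, if $C$ is a circuit of disjoint blocks, then at a generic point every tangent vector annihilated by its differentials is a rotation on $N(C)$.*

*Proof.* See Appendix B. □

Every sensor set $S$ reduces to a family $\mathcal R(S)$ of disjoint blocks with the same span. Keep the magnitude and flow sensors. From each injection in $S$, subtract those of its terms that are themselves sensors of $S$, and discard it if nothing remains. Theorem 1 therefore determines the rank of every placement.

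### B. Performance bounds

Let $\mathcal R=\mathcal R(\mathcal M)$. For $U\subseteq\mathcal N$, let $\mathcal R[U]$ consist of the blocks whose buses all lie in $U$, and define

$$\nu(U)=|\mathcal R[U]|-\operatorname{rank}\mathcal R[U].$$

This counts the independent consistency checks among the blocks inside $U$. Put

$$\nu^\star=\begin{cases}\nu(\mathcal N\setminus\mathcal T)&\text{for a voltage target,}\\[2pt] \displaystyle\max_{U\text{ splits }N(\mathbf g)}\big(\nu(U)+\nu(\mathcal N\setminus U)\big)&\text{for a scalar target,}\end{cases}$$

$$L=n_g+\nu(\mathcal N)-\nu^\star. \tag{3}$$

Thus $L$ charges one sensor for each targeted quantity, and one for each check that is lost by cutting the grid at the target.

**Algorithm 1.**

1. Retain the blocks inside $\mathcal N\setminus\mathcal T$, or, for a scalar target, those inside either side of a maximizing cut. Call this family $\mathcal R_0$.
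2. Starting from $\mathcal R_0$ and the entries of $\mathbf g$, scan the other blocks. Retain each one that increases the rank of the differentials at $(\mathbf y,\mathbf v)$.
3. Write each sensor as a sum of blocks. Output the set $A$ of sensors that contain a block that was not retained.

Let $\kappa$ be the number of injection sensors that share their bus with a flow sensor of the same kind.

**Theorem 2.** *Under Assumption 1, and for generic $(\mathbf y,\mathbf v)$, the output $A$ of Algorithm 1 frees $\mathbf g$ and satisfies*

$$L\le\sigma\le|A|\le L+\min\{L,\kappa\}\le2\sigma. \tag{4}$$

*The number $L$ is computable in polynomial time from $(\mathcal G,\mathcal M,\mathbf g)$ alone, and $A$ is then found by Gaussian elimination. If $\kappa=0$, then $A$ is optimal. For a voltage target, $A$ contains only sensors that involve a bus of $\mathcal T$.*

*Proof.* See Appendix C. □

By the last statement, the sensor set of [9] always contains an attack within a factor of two of the optimum.

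### C. Limits of efficient attacks

The gap in (4) cannot be closed by any other efficient method.

**Theorem 3.** *For every fixed $\epsilon>0$, it is NP-hard to approximate $\sigma$ within a factor $2-\epsilon$. This holds for observable placements and the single target $g=|v_k|^2$.*

*Proof.* See Appendix D. □

The neighborhood in Lemma 1 depends on the instance. The experiments of [1] instead prescribe a sag of about 10%, and prescribing the size changes the answer.

**Theorem 4.** *Fix $\tau,\delta,\epsilon\in(0,1)$. Given an observable grid with rational $(\mathbf y,\mathbf v)$ satisfying $|v_j-1|\le2\delta$ at every bus, and a bus $k$, it is NP-hard to approximate*

$$\min\{\|\mathbf f(\tilde{\mathbf v})-\mathbf f(\mathbf v)\|_0:\ |\tilde v_k|\le1-\tau\} \tag{5}$$

*within a factor $n_b^{1-\epsilon}$. Moreover, there is $\rho=\rho(\tau,\delta)>0$ such that the gap in the reduction persists when every admittance and true voltage is perturbed by at most $\rho$.*

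*Proof.* See Appendix D. □

### D. Discussion of theoretical results

The factor of two comes from Kirchhoff's law. By Theorem 1, a minimal redundancy among blocks locally fixes all the voltages that it involves, up to a common phase. The identity between an injection and its flows fixes no voltage. It only makes certain constraints cost two sensors to violate instead of one. Theorem 3 shows that deciding whether these constraints can be avoided is intractable.

Theorem 4 has a different cause. Two quadratic equations in one bus voltage may impose nothing on the neighboring voltages to first order, yet become unsolvable when those voltages move further. Hence, unless P = NP, no polynomial-time method, convex relaxations included, guarantees near-minimal sparsity at a prescribed amplitude for all placements.

Theorems 1 and 2 remain valid with generic line charging. Adding parameters cannot lower a generic rank, and (2) remains necessary, so Appendix C applies unchanged. Bus shunts, noise and protected sensors, including enforced zero injections, are not covered. The instances in Theorems 3 and 4 have buses of large degree, and we make no hardness claim for planar or bounded-degree grids.

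## IV. Examples

**Injection metering.** Meter both injections at every bus, and the magnitude at one bus $r$. Here $\kappa=0$. A subfamily whose injections are located on a nonempty set $X\ne\mathcal N$ has at most $2|X|+1$ members and involves at least $|X|+1$ buses, so it satisfies (2). Every circuit therefore contains an injection at each bus.

Dropping $p_r$ and $q_r$ thus leaves $2n_b-1$ independent sensors. Hence $\nu(\mathcal N)=2$, while $\nu(U)=0$ for $U\neq\mathcal N$. Theorem 2 gives $\sigma=n_g+2$ for every topology and target. One magnitude can be falsified with three sensors, whereas the bound of [9] is at least $2D+2$ at a bus of degree $D$.

**A doubled cost.** On two buses, meter $p_{12},q_{12},p_{21}$ and $p_1,q_1,p_2$. There are three independent blocks, so $L=1$ for the target $|v_2|^2$. Removing any one sensor preserves observability, so $\sigma=2=2L$.

## V. Conclusion

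On generic observable grids in the model of Sec. II, an efficient adversary can come within a factor of two of the sparsest attack that imposes small errors on a target. No better constant is possible unless P = NP. The same computation gives the operator a lower bound, since fewer than $L$ sensors reach almost no target value at any amplitude. For a sag of fixed depth, approximation is intractable in general. It remains open which placements allow a guarantee over a uniform range of amplitudes.

## Appendix A: Proof of Lemma 1

Fix a generic $\mathbf y$ and a set $A$. Let $\mathbf f_0$ list a maximal independent subset of $\mathcal M\setminus A$.

Near a generic $\mathbf v$, the constant rank theorem makes every sensor outside $A$ a function of $\mathbf f_0$. If $A$ frees $\mathbf g$, then $(\mathbf f_0,\mathbf g)$ is a submersion at $\mathbf v$. So $\mathbf g$ can take every nearby value while $\mathbf f_0$ stays fixed, which proves part 1.

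If $A$ does not free $\mathbf g$, the differential of $(\mathbf f_0,\mathbf g)$ is nowhere surjective. Its image is then null by Sard's theorem. By Fubini's theorem, $\mathbf g(\mathbf f_0^{-1}(\mathbf m))$ is null for all $\mathbf m$ outside a null set. Since $\mathbf f_0$ is a submersion almost everywhere, $\mathbf f_0(\mathbf v)$ avoids that set for almost every $\mathbf v$. Taking the finite union over all $A$ with $|A|<\sigma$ proves part 2. □

## Appendix B: Proof of Theorem 1

Rotation invariance makes (2) necessary. It suffices to prove that every circuit $C=\{f_i\}$ of disjoint blocks has $|C|\ge2n$, where $n=|N(C)|$. Its rank is then $2n-1$, which also gives the last assertion.

Suppose that $|C|\le2n-1$. Discard the buses and lines that do not occur in $C$. The remaining graph is connected by minimality, and $n\ge2$.

Work on an open ball $\mathcal O$ of generic points $(\mathbf y,\mathbf v)$. We may assume that on $\mathcal O$ the voltages are nonzero and distinct, and that every admittance has nonzero real and imaginary parts. There is a unique vector $\boldsymbol\xi(\mathbf y,\mathbf v)$ with

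$$\sum_i\xi_i\,df_i=0,\qquad\xi_1=1. \tag{6}$$

It is a rational function of $(\mathbf y,\mathbf v)$, and none of its entries vanishes on $\mathcal O$.

Define $a_{st}\in\mathbb C$ as follows. Its real part is the coefficient $\xi_i$ of the block containing $p_{st}$, and its imaginary part is that of the block containing $q_{st}$. A missing block contributes zero. Thus $(a_{st},a_{ts})\ne(0,0)$ on each line $l=\{s,t\}$. Put

$$\Delta_l=v_s-v_t,\qquad\alpha_l=\bar a_{st}v_s-\bar a_{ts}v_t,\qquad h_l=\alpha_l\bar\Delta_l.$$

By (1),

$$\sum_i\xi_if_i=\sum_l\Re(\bar y_lh_l)+\text{magnitude terms}. \tag{7}$$

In $dh_l$, the coefficients $a_{st}$ and $a_{ts}$ are held fixed.

Call $l$ *balanced* if $a_{st}=a_{ts}$ identically on $\mathcal O$. In that case $h_l=\bar a_{st}|\Delta_l|^2$. Call an unbalanced line *singular* if $|\alpha_l|=|a_{st}||\Delta_l|$ identically or $|\alpha_l|=|a_{ts}||\Delta_l|$ identically. Shrink $\mathcal O$ so that each of these equalities holds either everywhere or nowhere.

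*Step 1: A lower bound on a space of motions.* Let $\Lambda\subseteq\mathbb R^C$ be the fixed subspace of coefficient vectors for which $a_{st}=a_{ts}$ on every balanced line. It contains $\boldsymbol\xi$ and all derivatives of $\boldsymbol\xi$. Define

$$\mathcal K=\Big\{\sum_i\xi_i'\,df_i:\ \boldsymbol\xi'\in\Lambda\Big\},$$

and let $\mathcal F\subseteq\mathbb C^n$ be its annihilator. Since $C$ is a circuit, $\dim\mathcal K=\dim\Lambda-1$.

Take any spanning tree, and let $\beta$ be its number of balanced lines. Each of them imposes on $\Lambda$ an equation $\xi_i'=\xi_j'$ between blocks of the same kind located at its two ends. It imposes two such equations if both kinds occur on it. These equations form a forest on the set of blocks, because a cycle would project to a closed trail in the tree. They are therefore independent, and

$$\dim\mathcal F=2n+1-|C|+\operatorname{codim}\Lambda\ \ge\ 2+\operatorname{codim}\Lambda\ \ge\ 2+\beta. \tag{8}$$

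*Step 2: Differentiating the dependency.* Differentiate (6) in an admittance direction $\dot{\mathbf y}$. By (7),

$$\sum_i\dot\xi_i\,df_i=-\sum_l\Re\big(\overline{\dot y_l}\,dh_l\big). \tag{9}$$

Hence the span $\mathcal H$ of all the forms $\Re\,dh_l$ and $\Im\,dh_l$ lies in $\mathcal K$.

Next, differentiate (6) in a state direction $\mathbf w$. This gives

$$\sum_i\dot\xi_i\,df_i+Q(\mathbf w,\cdot)=0,$$

where $Q$ is the Hessian of (7) with $\boldsymbol\xi$ held fixed. Evaluating at $\mathbf u\in\mathcal F$ gives $Q(\mathbf w,\mathbf u)=0$ for every $\mathbf w$. By symmetry, $Q(\mathbf u,\cdot)=0$. Taking $\mathbf w=\mathbf u$ now shows that $\dot{\boldsymbol\xi}$ is a multiple of $\boldsymbol\xi$. Since $\dot\xi_1=0$,

$$\dot{\boldsymbol\xi}=0\quad\text{in every state direction }\mathbf u\in\mathcal F. \tag{10}$$

*Step 3: An upper bound.* Let $\mathbf u\in\mathcal F$, so that $dh_l(\mathbf u)=0$ on every line. There are three cases.

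- If $l$ is balanced and $u_s=0$, then $\Re(\bar\Delta_lu_t)=0$. This confines $u_t$ to a real line.
- If $l$ is unbalanced and nonsingular and $u_s=0$, then $\bar a_{ts}\bar\Delta_lu_t+\alpha_l\bar u_t=0$. The two coefficients have different moduli, so $u_t=0$.
- If $l$ is singular, then $\alpha_l\ne0$. Indeed, $\alpha_l=0$ would force one of $a_{st},a_{ts}$ to vanish, and then both. Differentiating the defining identity along $\mathbf u$ and using (10) gives $\Re(\dot\alpha_l/\alpha_l)=\Re(\dot\Delta_l/\Delta_l)$. Also, $dh_l(\mathbf u)=0$ reads $\dot\alpha_l/\alpha_l=-\overline{\dot\Delta_l/\Delta_l}$. So both ratios equal the same imaginary number. Since $a_{st}\ne a_{ts}$, the complex-linear map $(v_s,v_t)\mapsto(\alpha_l,\Delta_l)$ is invertible. Hence $\mathbf u$ is a rotation on $\{s,t\}$, and again $u_s=0$ implies $u_t=0$.

Traversing the tree from a root gives $\dim\mathcal F\le2+\beta$. If $C$ contains a magnitude, or if some line is singular, choose the root at that bus or at an end of that line. The root then contributes at most one dimension, which contradicts (8).

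So $C$ contains no magnitude, no line is singular, and equality holds in (8) for every spanning tree. In particular, all spanning trees have the same $\beta$, and

$$\operatorname{codim}\Lambda=\beta,\qquad\dim\mathcal K=2n-2-\beta.$$

By the first two cases, attaching a new bus by one line raises the rank of the forms of $\mathcal H$ by one if the line is balanced, and by two otherwise. The tree lines therefore supply $2n-2-\beta$ independent forms. Consequently,

$$\mathcal H=\mathcal K,\qquad\dim\mathcal H=2n-2-\beta\quad\text{throughout }\mathcal O. \tag{11}$$

*Step 4: The graph is not a tree.* Suppose that it is. By (6) and (7), $\sum_l\Re(\bar y_l\,dh_l)=0$. The independence just proved forces every line to be balanced, with $\Re(y_la_{st})=0$. Both parts of $y_l$ are nonzero, so both parts of $a_{st}$ are nonzero. Step 1 then gives $\operatorname{codim}\Lambda\ge2\beta$. This is impossible, since $\operatorname{codim}\Lambda=\beta=n-1\ge1$.

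*Step 5: The graph has no cycle.* By (9) and (11), the derivative of $\mathbf y\mapsto\boldsymbol\xi$ maps onto $\{\boldsymbol\xi'\in\Lambda:\xi_1'=0\}$. So $(\mathbf y,\mathbf v)\mapsto(\boldsymbol\xi,\mathbf v)$ is an open map into $\{\boldsymbol\xi'\in\Lambda:\xi'_1=1\}\times\mathbb C^n$.

The space $\mathcal H$ depends only on $(\boldsymbol\xi,\mathbf v)$. We can therefore fix one value of $\boldsymbol\xi$ and an open set of states on which no line is singular and $\dim\mathcal H=2n-2-\beta$.

Take the cycle formed by the tree and one further line, and number its buses $1,\dots,r$ cyclically, with $r\ge3$. Its lines are either all balanced or all unbalanced, since otherwise an exchange would alter $\beta$. We claim that, for generic $\mathbf v$, the forms of the cycle have larger rank than those of its $r-1$ tree lines.

In the balanced case, the forms are the differentials of the $r$ squared side lengths of the polygon $v_1,\dots,v_r$. They are independent when consecutive sides are not parallel, which proves the claim.

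In the unbalanced case, write $\Delta_j=v_{j+1}-v_j$. Up to nonzero constant factors, the functions $h_l$ are

$$\psi_j=(v_j+\gamma_j\Delta_j)\bar\Delta_j,\qquad j=1,\dots,r,$$

for some constants $\gamma_j\in\mathbb C$. Suppose that their rank is at most $2r-2$ everywhere. At the flat state $\mathbf 1$ we have $\psi_j=0$ and $d\psi_j=d\bar\Delta_j$. Thus, near $\mathbf 1$,

$$\psi_r=\Phi(\psi_1,\dots,\psi_{r-1})$$

for a function $\Phi$ that is smooth near $0$.

All the $\psi_j$ are homogeneous of degree two, so Euler's identity gives $\Phi(x)=D\Phi(x)x$. Hence $\Phi(\lambda x)/\lambda$ is constant for $0<\lambda\le1$, and $\Phi$ is linear. Comparing differentials at $\mathbf 1$ gives the polynomial identity

$$0=\sum_j\psi_j=\sum_jv_j\bar v_{j+1}-\sum_j|v_j|^2+\sum_j\gamma_j|\Delta_j|^2.$$

Replace $\mathbf v$ by $\bar{\mathbf v}$ and subtract. The result is $\Im\sum_jv_j\bar v_{j+1}\equiv0$, which fails at $v_j=e^{2\pi\mathrm ij/r}$. The claim follows.

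Choose a state in the open set at which the claim holds. Starting from the cycle, attach the remaining buses along the tree. This gives $\dim\mathcal H\ge2n-1-\beta$, a contradiction.

Steps 4 and 5 cannot both hold for a connected graph. Hence $|C|\ge2n$. □

## Appendix C: Proof of Theorem 2

### A. Lower bound

Regard each sensor as a formal sum of elementary quantities. For $S\subseteq\mathcal M$, let $W(S)$ be the span of these formal sums. It has $\mathcal R(S)$ as a basis. Fix a generic point, and let $Z(S)\subseteq W(S)$ consist of the sums whose differential vanishes there.

Let $Z_U\subseteq Z(\mathcal M)$ consist of the sums that involve only buses of $U$. Since the blocks of $\mathcal R$ are disjoint, $\dim Z_U=\nu(U)$.

Suppose that $A'$ frees $\mathbf g$, and put $S=\mathcal M\setminus A'$. Then $S$ has rank at most $2n_b-1-n_g$. Also,

$$\dim W(S)\ge\dim W(\mathcal M)-|A'|=2n_b-1+\nu(\mathcal N)-|A'|.$$

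Therefore

$$|A'|\ge n_g+\nu(\mathcal N)-\dim Z(S),$$

and it remains to prove that $\dim Z(S)\le\nu^\star$. The space $Z(S)$ is spanned by the dependencies of the circuits of $\mathcal R(S)$, to which Theorem 1 applies.

For a voltage target, no such circuit involves a bus $k\in\mathcal T$. Otherwise $d|v_k|^2$ would lie in the span of the differentials of $S$. Thus $Z(S)\subseteq Z_{\mathcal N\setminus\mathcal T}$.

For a scalar target, form the hypergraph on $\mathcal N$ whose edges are the sets $N(C)$ of these circuits. A vector annihilated by the differentials of $S$ is a rotation on each edge, and hence on each component with at least two buses. If $N(\mathbf g)$ lay in one component, $d\mathbf g$ would annihilate every such vector, and $A'$ would not free $\mathbf g$. So some component $U$ splits $N(\mathbf g)$, and $Z(S)\subseteq Z_U+Z_{\mathcal N\setminus U}$.

In both cases $|A'|\ge L$.

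### B. Upper bound

The entries of $\mathbf g$ are independent modulo $\mathcal R_0$. For a voltage target, the voltages on $\mathcal T$ can be varied freely without affecting $\mathcal R_0$. For a scalar target, rotating $U$ alone preserves $\mathcal R_0$, and generically changes $\mathbf g$ to first order.

By observability, step 2 ends at rank $2n_b-1$. The family $\mathcal R_0$ has rank $|\mathcal R_0|-\nu^\star$. So the number of blocks not retained is

$$|\mathcal R|-|\mathcal R_0|-\big(2n_b-1-n_g-|\mathcal R_0|+\nu^\star\big)=L.$$

The entries of $\mathbf g$ remain independent modulo the retained blocks, and every sensor outside $A$ is a sum of retained blocks. Hence $A$ frees $\mathbf g$.

Each block occurs in exactly one sensor, except that a metered flow also occurs in the injection of its kind at its bus, if that is metered. Thus $|A|\le L+\min\{L,\kappa\}$. For a voltage target, every block outside $\mathcal R_0$ involves a bus of $\mathcal T$, and so does every sensor of $A$.

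### C. Running time

By Hall's theorem, a family satisfies all the inequalities (2) exactly when the following holds: after any one block is duplicated, each block can be assigned to one of its buses so that no bus is used more than twice. Bipartite matching and the matroid greedy algorithm therefore evaluate $\nu$ in polynomial time.

Matroid nullity is monotone and supermodular. Moreover, $\mathcal R[U\cap U']=\mathcal R[U]\cap\mathcal R[U']$ and $\mathcal R[U\cup U']\supseteq\mathcal R[U]\cup\mathcal R[U']$. Hence $\nu$ is supermodular, and so is $U\mapsto\nu(U)+\nu(\mathcal N\setminus U)$.

An integer-valued submodular function with a polynomial-time evaluation oracle can be minimized in polynomial time [20]. For each pair of distinct buses $s,t\in N(\mathbf g)$, apply this to the negative of the last function, over the sets that contain $s$ but not $t$. The best result gives $\nu^\star$ and a maximizing cut. □

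## Appendix D: Proofs of Theorems 3 and 4

A *body* is a complete graph on $B$ buses, with all its magnitudes and all four flows on each of its lines metered.

**Lemma 2.** *Let all admittances and true voltages be nonzero, and delete at most $B-2$ sensors of a body. Every state that preserves the remaining readings equals $e^{\mathrm i\theta}\mathbf v$ on the body, for some $\theta$. Every tangent vector annihilated by their differentials is a rotation on the body.*

*Proof.* Some magnitude sensor survives, which gives both claims at one bus. The lines with no deleted sensor connect the body. Along such a line, (1) gives

$$v_t=v_s-\frac{p_{st}-\mathrm iq_{st}}{y_{st}\bar v_s}.$$

This formula and its derivative propagate both claims. □

Both reductions have one body called the *ground*. A *lock* for another body is a real flow sensor on a line that joins it to the ground.

### A. Proof of Theorem 3

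A label cover instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a nonempty set $R_e\subseteq\Sigma^2$ of accepted label pairs for each edge $e$. For every $\eta>0$, there is an alphabet for which it is NP-hard to distinguish the following two cases [21], [22]:

- some labeling of the vertices satisfies every edge;
- no labeling satisfies more than a fraction $\eta$ of the edges.

Fix an integer $T\ge5$, and put $\eta=T^{-5}$ and $K=T|E|$.

*Construction.* All bodies have $B=2K+2+2|E||\Sigma|$ buses. Start with the ground and a target bus $k$ that carries no sensor.

For each edge $e$, with $R_e=\{o_1,\dots,o_r\}$, build $T$ separate *chains*. A chain contains:

- *option* bodies $O_1,\dots,O_r$, each with a lock, where $O_j$ represents the pair $o_j$;
- bodies $X_1,\dots,X_{r-1}$, where we also write $X_0$ for the bus $k$ and $X_r$ for the ground;
- for each $j=1,\dots,r$, a *hub* bus joined to one bus of each of $X_{j-1}$, $O_j$ and $X_j$.

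Each hub meters its three real flows and its real injection.

For each vertex $x$ and label $a$, reserve $\deg(x)$ ground buses. Join each of them by unmetered lines to all the options that give $x$ the label $a$, and meter its real injection. Call these sensors the *label meters* of $(x,a)$. Locks and hubs attach to an unreserved ground bus.

*Hub relations.* Generically, the three flow differentials at a hub are pairwise independent as forms in the hub voltage. Eliminating that voltage leaves one linear relation among the displacements of the three neighbors. The relation holds exactly when some displacement of the hub preserves all four readings to first order.

The rotation of each neighboring body has a nonzero coefficient in this relation. For the first hub $s$ of a chain, $u_k$ enters through a nonzero multiple of $\Re(\bar y_{sk}v_s\bar u_k)$. Generically, these forms are pairwise independent across chains.

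Any three sensors of a hub determine the fourth. So its relation is enforced unless at least two of them are attacked, in which case we call the hub *broken*.

Consider a tangent vector $\mathbf u$ that preserves the unattacked readings, vanishes on the ground, and is a rotation on each body. Call a chain *quiet* if it has no broken hub and no moving option. In a quiet chain, the hub relations force $X_{r-1},\dots,X_1$ to be at rest, and then impose one equation on $u_k$. Therefore

$$u_k\ne0\ \Longrightarrow\ \text{at most one chain is quiet}. \tag{12}$$

If no sensor is attacked, the locks make all chains quiet. Then $\mathbf u=0$, so the placement is observable.

*Satisfiable instances.* Fix a labeling that satisfies every edge. In each chain, attack the lock of the option $O_j$ that the labeling selects. Also attack the meters of the selected labels.

Given any $u_k$, solve the hub relations of each chain successively for the rotations of $X_1,\dots,X_{j-1}$ and $O_j$. Leave all other bodies at rest. Every unattacked label meter is adjacent only to bodies at rest. So this set frees $|v_k|^2$, and

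$$\sigma\le K+2|E|=(T+2)|E|. \tag{13}$$

*Instances of value at most $\eta$.* Let $A$ free $|v_k|^2$. We show that $|A|\ge(2T-8)|E|$, and may assume that $|A|\le2K$. By Lemma 2, after subtracting a global rotation, there is a vector $\mathbf u$ as above with $u_k\ne0$.

Let $\mathcal P$ be the set of moving options. Their locks belong to $A$. Call $(x,a)$ *active* if some moving option gives $x$ the label $a$, and let $\ell(x)$ count the active labels of $x$.

At most $|\mathcal P|$ meters of active labels lie outside $A$. To see this, note that each such meter imposes a nonzero linear equation on the rotations of $\mathcal P$. The nonzero coefficients vary independently, since each depends on the admittance of its own line. The generic rank of such a matrix equals the size of a maximum matching in its support [23]. Suppose that the equations were dependent. By Hall's theorem, a minimal dependent set would consist of $m+1$ equations of rank $m$ in $m\ge1$ unknowns. These unknowns would vanish, contradicting the definition of $\mathcal P$. There are finitely many choices of $A$ and $\mathcal P$, so one generic point serves for all of them.

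It follows that

$$\sum_{xx'\in E}\big(\ell(x)+\ell(x')\big)=\sum_x\deg(x)\ell(x)\le|A|\le2T|E|.$$

So at most a fraction $2/T$ of the edges have $\ell(x)+\ell(x')>T^2$.

Call an edge *covered* if one of its chains has a moving option. Give each vertex a uniformly random active label, or any label if it has none. A covered edge with $\ell(x)+\ell(x')\le T^2$ is then satisfied with probability at least $T^{-4}$. Hence the fraction of covered edges is at most $2/T+T^4\eta=3/T$.

At least $(T-3)|E|$ chains thus have no moving option. By (12), all but at most one of them contain a broken hub. Consequently,

$$|A|\ge2\big((T-3)|E|-1\big)\ge(2T-8)|E|.$$

The ratio of this bound to (13) tends to $2$ as $T\to\infty$. For fixed $T$, the construction has polynomial size. □

### B. Proof of Theorem 4

We reduce from 3-SAT, with $n$ variables and $m$ clauses, each on three distinct variables. Put $M=(n+m)^{\lceil3/\epsilon\rceil}$. We first describe nominal data. All true magnitudes are $1$. Unless specified, true phases are $0$ and admittances are $-\mathrm i$.

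*Bodies.* Take the ground and one locked body per variable, each with $M+2$ buses. The ground has one bus of phase $\delta/2$, and each variable body has one bus of phase $-\delta$. Locks join buses of phase $0$. Join the target bus $k$ to the ground, and meter both flows of this line at the ground end.

We normalize spurious states so that the ground does not rotate. A rotation $\theta_j=0$ of the $j$th variable body means false, and $\theta_j=\delta$ means true. Represent a positive literal by the bus of true phase $-\delta$, and a negative literal by a bus of true phase $0$. After rotation, a literal's bus has phase $0$ if the literal holds, and phase $\pm\delta$ otherwise.

*Testers.* A *tester* is a new bus $s$ that meters $|v_s|^2$ and $q_s$. It is joined to its neighbors $t$ by unmetered lines of admittance $-\mathrm iw_t$, where $w_t>0$ and $\sum_tw_t=1$. Put $\hat v=\sum_tw_t\tilde v_t$. By (1), its two readings are preserved exactly when

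$$|\tilde v_s|=1,\qquad\Re\big(\tilde v_s\,\overline{\hat v}\big)=\chi,$$

where $\chi$ is the true value of the second expression. For $\chi>0$, this system is solvable if and only if $|\hat v|\ge\chi$. By choosing the true phase of $s$, we can set the threshold $\chi$ to any positive number below the true $|\hat v|$.

Only testers meter injections, and no two testers are adjacent. So their lines affect no other sensor.

*Clause gadget.* Use one tester with threshold $\chi=1-\tfrac72w$, for a small $w>0$. Give weight $w/\tau$ to the bus $k$, and weight $w/(1-\cos\delta)$ to each of the three literal buses. Give the remaining weight to a ground bus of phase $0$.

Let $\omega_1,\omega_2,\omega_3$ be the phases of the literal buses. Uniformly in these phases and in $|\tilde v_k|\le1$,

$$|\hat v|=1-w\Psi+O(w^2),\qquad\Psi=\frac{1-\Re\tilde v_k}{\tau}+\sum_{j=1}^3\frac{1-\cos\omega_j}{1-\cos\delta}.$$

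Three cases matter:

- At the true state, $\Psi\le3$.
- If $\tilde v_k=1-\tau$ and the rotations encode an assignment that satisfies the clause, then $\Psi\le3$.
- If $|\tilde v_k|\le1-\tau$ and all three literals fail, then $\Psi\ge4$.

Fix $w$ so small that $|\hat v|>\chi$ in the first two cases and $|\hat v|<\chi$ in the third. The true phase of the tester is $O(\sqrt w)$, so we may also require it to lie in $[-\delta,\delta]$. Then fix $\zeta\in(0,\delta/4)$ so that the strict inequality in the third case survives changes of up to $2\zeta$ in each $\omega_j$.

*Variable gadget.* Add a bus $s$ of true phase $0$, joined to the ground bus of phase $\delta/2$. Meter $|v_s|^2$ and the reactive flow from $s$ on that line. These readings allow exactly two voltages, $\tilde v_s=1$ and $\tilde v_s=e^{\mathrm i\delta}$.

Add a tester with threshold $\cos(\zeta/2)$ and true phase $\zeta/2$. Give weight $1/2$ to $s$, and weight $1/2$ to a bus of true phase $0$ in the variable body. All readings of the gadget can be preserved exactly when $\theta_j$ lies within $\zeta$ of $0$ or $\delta$.

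The grid contains $M$ separate copies of every clause gadget and every variable gadget.

*Perturbations.* For general data, the two readings at a gadget bus still restrict its voltage to the intersection of a circle and a line. Both depend continuously on the data. At the true state and at the intended spurious states, the intersections are transversal. In the excluded cases, the circle and the line are disjoint, uniformly over a compact set of neighboring voltages.

There are finitely many gadget types, each of bounded size. Hence there is $\rho=\rho(\tau,\delta)\in(0,\delta/2)$ such that the following hold for all data within $2\rho$ of the nominal values:

1. If the rotations $\theta_j\in\{0,\delta\}$ encode a satisfying assignment and $\tilde v_k=1-\tau$, then all gadget readings can be preserved.
2. If each body only rotates, $|\tilde v_k|\le1-\tau$, and one copy of each gadget keeps its readings, then every $\theta_j$ lies within $2\zeta$ of $\{0,\delta\}$. Rounding gives a satisfying assignment.

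Choose rational data of bounded bit length within $\rho$ of the nominal values. Then $|v_j-1|\le2\delta$ at every bus, and properties 1 and 2 survive any further perturbation of size $\rho$.

The placement is observable. To first order, Lemma 2 and the locks fix the bodies, the two metered flows fix $k$, and transversality fixes the gadget buses.

*The gap.* If the formula is satisfiable, property 1 gives an attack that modifies only the $n$ locks and the two sensors on the line from the ground to $k$. So (5) is at most $n+2$.

Conversely, an attack on fewer than $M$ sensors can only rotate each body, by Lemma 2. It also misses some copy of every gadget. By property 2, the formula is then satisfiable. So (5) is at least $M$ for an unsatisfiable formula.

Finally, $n_b=O((n+m)M)$. Hence $M/(n+2)>n_b^{1-\epsilon}$ for all sufficiently large formulas. □
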